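\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\ba{\bm{a}}
\newcommand\bc{\bm{c}}
\newcommand\be{\bm{e}}
\newcommand\bmu{\bm{\mu}}
\newcommand\bu{\bm{u}}
\newcommand\g{\bm{g}}
\newcommand\p{\bm{p}}
\newcommand\x{\bm{x}}
\newcommand\X{\bm{X}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bz{\bm{0}}
\newcommand\R{\mathbf{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{Every nontrivial sum-of-norms cluster of a Gaussian mixture contains the core of a component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering partitions $n$ points of $\R^d$ by solving a convex program with one parameter $\lambda$. Jiang, Vavasis and Zhai showed that, for a well-separated mixture of $K$ spherical Gaussians and a suitable $\lambda$, the core of each component lies in a cluster. We ask the converse question: does each cluster contain the core of a component? For $d\ge2$ we show that it does, for all $\lambda$ at once and with no assumption on the means, variances or weights, provided the cluster has at least an absolute constant times $\log n$ points. Consequently there are at most $K$ such clusters, although the density may have more than $K$ modes. For a fixed mixture with $d\ge 3$ and $n\to\infty$, the conclusion holds for every cluster other than a singleton, so the very first merge already joins a positive fraction of the sample. The results extend to all covariance matrices of effective rank at least three. The proof combines a bound on the variance of a cluster with an inequality for a Gaussian conditioned on a ball.
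\end{abstract}

\section{Introduction}

A clustering method can err in two ways. It can miss a group that is present in the data, or it can report a group that is not there. This note concerns the second kind of error for sum-of-norms clustering, which is due to Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking} and Lindsten et al.\ \cite{lindsten}. Given $\ba_1,\ldots,\ba_n\in\R^d$ and $\lambda>0$, one solves
\begin{equation}
\min_{\x_1,\ldots,\x_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{\x_i-\ba_i}^2+\lambda\sum_{i<j}\norm{\x_i-\x_j}.
\label{eq:son}
\end{equation}
The minimizer $\x_1^*,\ldots,\x_n^*$ is unique, and the \emph{clusters at $\lambda$} are the level sets of $i\mapsto\x_i^*$. Vector norms are Euclidean, matrix norms are spectral, and $B(\p,r)$ is the closed ball with center $\p$ and radius $r$.

We take the $\ba_i$ to be independent samples from a mixture $\sum_{m=1}^K w_mN(\bmu_m,\Sigma_m)$ with positive weights and positive definite covariances. For spherical components, $\Sigma_m=\sigma_m^2I$, Panahi et al.\ \cite{panahi} proved exact recovery under a separation condition that grows with $n$. Jiang, Vavasis and Zhai \cite{jvz} removed the dependence on $n$ by looking only at the \emph{cores} $\{i:\norm{\ba_i-\bmu_m}\le\theta\sigma_m\}$. They showed that if the means are far enough apart, then for a range of $\lambda$ the cores lie in $K$ different clusters.

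That theorem does not say whether these are the only clusters. It leaves room for others in the tails or where components overlap, and it does not apply if the means are close or if $\lambda$ is outside the prescribed range. A user cannot easily check either condition. There is also a reason to expect extra clusters: for $d\ge2$, a mixture of $K$ spherical Gaussians can have more than $K$ modes \cite{cpw,efr}.

We show that extra clusters do not occur. Call a covariance matrix \emph{thick} if
\begin{equation}
d\ge2\quad\mbox{and}\quad \tr\Sigma\ge\min(d,3)\norm{\Sigma}.
\label{eq:thick}
\end{equation}
This covers every spherical covariance in dimension $d\ge2$, and every covariance whose effective rank $\tr\Sigma/\norm{\Sigma}$ is at least $3$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:mixture}, applies to any mixture with thick components. With high probability, simultaneously for all $\lambda$, every cluster with at least a constant times $\log n$ points contains the core of some component, and at each $\lambda$ there are at most $K$ such clusters. The constant does not depend on $d$, $K$ or the parameters of the mixture. In the spherical case one may take $\theta=\sqrt d/15$ for all $d\ge 2$, and $\theta$ close to $\sqrt d$ for large $d$. The cluster is cut out by a ball that misses at most a fraction $13\cdot0.86^d$ of the component.

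Section~\ref{sec:tree} draws the consequences for the tree of clusters obtained by varying $\lambda$. For a fixed mixture with $d\ge3$ and $n\to\infty$, there are no clusters of intermediate size: every cluster is a singleton or contains a core. This gives an estimate of $K$ with no tuning parameter, which asymptotically never exceeds $K$ and equals $K$ under a pairwise separation condition. We also find that a sample from one high-dimensional spherical Gaussian merges in a single step precisely when $n$ is below roughly $(e/2)^{d/2}$. Section~\ref{sec:examples} shows that none of the hypotheses on shape and cluster size can simply be dropped.

The closest earlier result on extra clusters is that of Radchenko and Mukherjee \cite{rm} for $d=1$. They prove that a continuous unimodal density asymptotically produces no split into two large clusters, and they estimate the number of clusters by discarding the many merges that fall below a size threshold. In general dimension, Nguyen and Mamitsuka \cite{nm} show that the clusters lie in disjoint balls. Dunlap and Mourrat \cite{dm} develop a continuum version of \eqref{eq:son} and prove that it fails to separate two nearby balls. We know of no earlier bound on the number or location of the clusters of a multivariate Gaussian mixture without a separation assumption.

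Our argument starts from the necessary condition in the cluster characterization of Chiquet et al.\ \cite{chiquet}, whereas the recovery theorem of \cite{jvz} uses the sufficient condition. The necessary condition implies that the points of a cluster are concentrated toward the center of its ball (Section~\ref{sec:geometry}). A thick Gaussian can be concentrated in this way only in a ball that contains its mean (Section~\ref{sec:ball}). The concentration property is a linear inequality in the distribution, so if a mixture has it, then so does one of the components. This is why overlap among the components does no harm.

\section{Cluster geometry theorem}
\label{sec:geometry}

For a nonempty set $C\subset\{1,\ldots,n\}$ and a value of $\lambda$, write
\[
\bc_C=\frac1{|C|}\sum_{i\in C}\ba_i,\qquad
v_C^2=\frac1{|C|}\sum_{i\in C}\norm{\ba_i-\bc_C}^2,\qquad
R_C=\lambda|C|,\qquad B_C=B(\bc_C,R_C).
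\]
Consider the following system in unknowns $\z_{ij}\in\R^d$, for distinct $i,j\in C$:
\begin{equation}
\ba_i-\bc_C=\lambda\sum_{j\in C-\{i\}}\z_{ij},\qquad \norm{\z_{ij}}\le1,\qquad \z_{ij}=-\z_{ji}.
\label{eq:z}
\end{equation}
We use the following result of Chiquet et al.\ \cite{chiquet}, in the form given in \cite[Theorem 1]{jvz}. \emph{If $C$ is a cluster at $\lambda$, then \eqref{eq:z} is solvable. If \eqref{eq:z} is solvable, then $C$ is contained in a cluster at $\lambda$.} It has two consequences, both found in \cite{jvz}.
\begin{itemize}
\item[(F1)] Each cluster at $\lambda$ is contained in a cluster at any larger parameter value. Hence any two clusters, at any two values of $\lambda$, are nested or disjoint.
\item[(F2)] If the points indexed by $S$ have diameter at most $\lambda|S|$, then $S$ is contained in a cluster at $\lambda$. (Take $\z_{ij}=(\ba_i-\ba_j)/(\lambda|S|)$.)
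\end{itemize}
Throughout, let $\kappa=\pi^2/24=0.4112\ldots$ if $d=2$, and $\kappa=1/2$ otherwise.

\begin{theorem}
\label{thm:geometry}
Fix arbitrary data and $\lambda>0$.

(a) (Nguyen and Mamitsuka) The balls $B_C$ of distinct clusters are disjoint, and each cluster satisfies $C=\{i:\ba_i\in B_C\}$.

(b) Each cluster satisfies $v_C^2\le\kappa R_C^2$.
\end{theorem}

\noindent{\bf Note}: Part (a) is from \cite{nm}; see also \cite{dm}. We include a short proof. Part (b) comes from testing \eqref{eq:z} against the data themselves. Dunlap and Mourrat \cite{dm} use the corresponding perturbation, a dilation, to obtain the factor $\sqrt2$ for symmetric measures on a sphere.

\begin{proof}
\underline{Proof of (a)}\\
By \eqref{eq:z}, $\ba_i\in B_C$ for $i\in C$, so it suffices to prove disjointness. Let $\hat\x$ be the common value of $\x_i^*$ on $C$. Average the optimality conditions of \eqref{eq:son} over $i\in C$. The terms from pairs within $C$ cancel, leaving
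\[
\bc_C=\hat\x+\lambda\sum_{j\notin C}\frac{\hat\x-\x_j^*}{\|\hat\x-\x_j^*\|}.
\]
Thus $B_C=\hat\x+\partial\phi(\hat\x)$, where $\phi(\x)=\lambda\sum_{j=1}^n\|\x-\x_j^*\|$. In other words, $\p\in B_C$ if and only if $\hat\x$ minimizes $\frac12\norm{\x-\p}^2+\phi(\x)$. This minimizer is unique, so $\p$ belongs to at most one of the balls.

\noindent\underline{Proof of (b)}\\
Let $k=|C|$ and $D=k^{-2}\sum_{i,j\in C}\norm{\ba_i-\ba_j}$. Take the inner product of the first equation of \eqref{eq:z} with $\ba_i-\bc_C$ and sum over $i$. By antisymmetry,
\[
kv_C^2=\frac\lambda2\sum_{i\ne j}\z_{ij}^T(\ba_i-\ba_j)\le\frac\lambda2k^2D,
\qquad\mbox{so}\qquad v_C^2\le \frac{R_CD}2.
\]
Since $k^{-2}\sum_{i,j\in C}\norm{\ba_i-\ba_j}^2=2v_C^2$, we have $D\le\sqrt2\,v_C$, and therefore $v_C^2\le R_C^2/2$.

For $d=2$ we improve this using the classical bound on Gini's mean difference. For reals $b_1\le\cdots\le b_k$, the Cauchy--Schwarz inequality and $\sum_i(2i-k-1)^2\le k^3/3$ give
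\[
\frac1{k^2}\sum_{i,j}|b_i-b_j|=\frac2{k^2}\sum_i(2i-k-1)b_i\le\frac2{\sqrt3}\Big(\frac1k\sum_ib_i^2\Big)^{1/2}.
\]
Apply this to the numbers $\bu^T(\ba_i-\bc_C)$, sorted, and average over $\bu$ uniform on the unit circle. We have $E|\bu^T\x|=\frac2\pi\norm{\x}$ and $E(\bu^T\x)^2=\frac12\norm{\x}^2$, so Jensen's inequality yields $D\le\pi v_C/\sqrt6$. Hence $v_C^2\le\pi^2R_C^2/24$.
\end{proof}

\section{A Gaussian conditioned on a ball}
\label{sec:ball}

The next theorem locates a Gaussian from its second moment within a ball. No lower bound is assumed on the probability of the ball, which could a priori lie far out in the tail.

\begin{theorem}
\label{thm:ball}
Let $\X\sim N(\bmu,\Sigma)$ and $\rho=\tr\Sigma/\norm{\Sigma}$. For a ball $B=B(\p,r)$ with $r>0$, let
\[
q=r^{-2}E\big[\norm{\X-\p}^2\bigm|\X\in B\big].
\]
If $q\le0.505$ and $\rho(1-q)\ge2.8\,q$, then
\[
\norm{\bmu-\p}\le0.9\,r,\qquad \tr\Sigma\le2r^2,\qquad
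\norm{\bmu-\p}^2+\tr\Sigma-5\norm{\Sigma}\le qr^2.
\]
\end{theorem}

\begin{proof}
Translate, scale and choose orthonormal coordinates so that $B=B(\bz,1)$, $\Sigma$ is diagonal, and $\bmu=M\bu$, where $M\ge0$ and $\bu$ is a unit vector with nonnegative entries. In this proof, all expectations and variances are conditional on $\X\in B$. Put
\[
Q=\norm{\X}^2,\qquad h=1-q,\qquad T=\tr\Sigma,\qquad t=2\norm{\Sigma}/h,
\]
\[
\y=E[(1-Q)\X]/h,\qquad \z=E\X,\qquad y=\bu^T\y,\qquad z=\bu^T\z.
\]
At a point with $x_l>0$, changing the sign of $x_l$ preserves the norm and does not increase the density. Hence $\y$ and $\z$ have nonnegative entries. In particular, $y,z\ge0$ and $\bu^T\Sigma\z\le\norm{\Sigma}z$.

Apply Gaussian integration by parts (Stein's identity \cite{stein}) to the Lipschitz functions $(1-\norm{\x}^2)_+$ and $\x(1-\norm{\x}^2)_+$, which vanish outside $B$. After dividing by the probability of $B$, we get
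\begin{align*}
E[(1-Q)(\X-\bmu)]&=-2\Sigma\z,\\
E[(1-Q)(\X-\bmu)^T\X]&=hT-2E[\X^T\Sigma\X].
\end{align*}
The first identity says that $\bmu=\y+2\Sigma\z/h$. In the second, the left side equals $qh-\Var Q-hMy$, and the right side is at least $hT-2\norm{\Sigma}q$. Therefore
\begin{align}
M&\le y+tz,\label{eq:s1}\\
My+\frac{\Var Q}h+(T-tq)&\le q.\label{eq:s2}
\end{align}
By hypothesis $T=\rho ht/2\ge1.4\,tq$, so $T-tq\ge0.4\,tq$ and $T-tq\ge2T/7$. The latter inequality and \eqref{eq:s2} give $T\le3.5\,q<2$, which is the second claim.

For the first claim, let $\xi=|z-y|$. The covariance of $Q$ and $\bu^T\X$ is $(z-hy)-qz=h(z-y)$, and $\Var(\bu^T\X)\le q$. By Cauchy--Schwarz, $\Var Q\ge h^2\xi^2/q$. Suppose that $M>0.9$. Since $q\le0.505$, we have $M/q\ge1.78$ and $h/q^2\ge1.9$. Dividing \eqref{eq:s2} by $q$ then gives
\[
1.78\,y+1.9\,\xi^2+0.4\,t\le1.
\]
Let $b=1-1.78\,y\in[0,1]$, so that $t\le2.5(b-1.9\,\xi^2)$. Then $ty\le2.5\,by$, and maximizing over $\xi\ge0$ shows that
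\[
t\xi\le2.5\,\xi(b-1.9\,\xi^2)\le\frac{5}{3\sqrt{5.7}}\,b^{3/2}\le0.7\,b^{3/2}\le0.35(b+b^2).
\]
By \eqref{eq:s1} and $z\le y+\xi$,
\[
M\le y+2.5\,by+0.35(b+b^2)\le0.7+1.631\,y-3.34\,y^2\le0.7+\frac{1.631^2}{13.36}<0.9.
\]
This contradiction proves $M\le0.9$.

Finally, multiply \eqref{eq:s1} by $M$, add \eqref{eq:s2}, and use $z\le\sqrt q$:
\[
M^2+T\le q+t(q+Mz)\le q+\frac{2(0.505+0.9\sqrt{0.505})}{0.495}\norm{\Sigma}\le q+5\norm{\Sigma}.\qedhere
\]
\end{proof}

\section{Mixture of Gaussians}
\label{sec:mixture}

We can now state the converse to the recovery theorem. By Theorem~\ref{thm:geometry}(a), a cluster consists of all the samples in its ball, so it is enough to locate the ball.

\begin{theorem}
\label{thm:main}
There is an absolute constant $A$ with the following property. Let $n\ge2$ and $\epsilon,\delta\in(0,1)$. Let $\ba_1,\ldots,\ba_n$ be drawn independently from $\sum_{m=1}^Kw_mN(\bmu_m,\Sigma_m)$, where every $\Sigma_m$ satisfies \eqref{eq:thick}. With probability at least $1-\delta$, for every $\lambda>0$ and every cluster $C$ at $\lambda$ with
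\begin{equation}
|C|\ge A\epsilon^{-4}\log(n/\delta),
\label{eq:size}
\end{equation}
there is an index $m$ such that
\begin{gather}
B\Big(\bmu_m,\tfrac1{15}\sqrt{\tr\Sigma_m}\Big)\subset B_C,\label{eq:core}\\
R_C^2\ge(2-\epsilon)\big(\norm{\bmu_m-\bc_C}^2+\tr\Sigma_m-5\norm{\Sigma_m}\big).\label{eq:radius}
\end{gather}
In particular, at each $\lambda$ at most $K$ clusters satisfy \eqref{eq:size}.
\end{theorem}

\begin{proof}
We must pass from the sample variance in Theorem~\ref{thm:geometry} to the conditional expectation in Theorem~\ref{thm:ball}. A uniform bound over all balls would cost a factor of $d$. We avoid this by Maurey's empirical method \cite{pisier}, which replaces $B_C$ with a smaller ball determined by a bounded number of samples.

\noindent\underline{Good and bad balls}\\
Let $\eta=\epsilon/2000$. For $B=B(\p,r)$, let $q_m(B)$ be the quantity $q$ of Theorem~\ref{thm:ball} for the $m$th component. Call $B$ \emph{good} if $q_m(B)\le\kappa+10\eta$ for some $m$, and \emph{bad} otherwise. Theorem~\ref{thm:ball} applies to a good ball and such an $m$. Indeed, if $d\ge3$, then $q\le0.505$ and $\rho\ge3$, and if $d=2$, then $q\le\pi^2/24+0.005<5/12$ and $\rho=2$. In both cases $\rho(1-q)\ge2.8\,q$.

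Define
\[
\psi_B(\x)=\Big(\kappa+5\eta-\frac{\norm{\x-\p}^2}{r^2}\Big)\mathbf 1_B(\x),
\]
so that $|\psi_B|\le\mathbf 1_B$. Let $\ba$ be a sample from the mixture. If $B$ is bad, then summing over the components gives $E\psi_B(\ba)\le-5\eta P(\ba\in B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}
Ee^{5\eta\psi_B(\ba)}\le1-25\eta^2P(\ba\in B)+25\eta^2P(\ba\in B)=1.
\label{eq:mgf}
\end{equation}

\noindent\underline{Candidate balls}\\
The samples are almost surely distinct. Let $L=\lceil\eta^{-2}\rceil$. A \emph{candidate} is a ball with center $(\ba_{i_1}+\cdots+\ba_{i_L})/L$ and radius $\ell\eta\norm{\ba_j-\ba_{j'}}/2$. Here the indices are arbitrary except that $j\ne j'$, and $\ell$ is an integer with $1\le\ell\le4/\eta$. There are at most $N=4n^{L+2}/\eta$ choices of the indices and $\ell$.

Fix one choice, and condition on the at most $L+2$ samples that it involves. The ball is now fixed, and the remaining samples are still independent draws from the mixture. If the ball is bad, then \eqref{eq:mgf} and Markov's inequality show that the sum of $\psi_B$ over the remaining samples exceeds $\log(N/\delta)/(5\eta)$ with probability at most $\delta/N$. So with probability at least $1-\delta$, every bad candidate $B$ satisfies
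\begin{equation}
\sum_{i=1}^n\psi_B(\ba_i)\le L+2+\frac{\log(N/\delta)}{5\eta}.
\label{eq:event}
\end{equation}
This event does not involve $\lambda$. Assume from now on that it holds.

\noindent\underline{The ball of a large cluster contains a good candidate}\\
Let $C$ be a cluster at some $\lambda$ with $|C|\ge2$, and let $\Delta$ be the diameter of its points. Put $R_0=\min(R_C,2\Delta)$. Since $\Delta\le2R_C$, we have $\Delta/2\le R_0\le2\Delta$. Theorem~\ref{thm:geometry}(b) and the bound $v_C^2\le\Delta^2/2$ together give $v_C^2\le\kappa R_0^2$.

The average of $L$ independent uniform draws from the points of $C$ has mean squared distance $v_C^2/L$ from $\bc_C$. Hence some such average $\p$ satisfies $\norm{\p-\bc_C}\le\eta v_C\le\eta R_0$. The interval $[(1-2\eta)R_0,(1-\eta)R_0]$ has length at least $\eta\Delta/2$, so it contains a number $r=\ell\eta\Delta/2$ with $\ell$ an integer and $1\le\ell\le4/\eta$. Then $B=B(\p,r)$ is a candidate, and $B\subset B_C$.

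By Theorem~\ref{thm:geometry}(a), samples outside $C$ do not lie in $B$. Also, $\kappa+5\eta-\norm{\x-\p}^2/r^2$ is negative outside $B$. Therefore
\begin{align*}
\sum_{i=1}^n\psi_B(\ba_i)&\ge\sum_{i\in C}\Big(\kappa+5\eta-\frac{\norm{\ba_i-\p}^2}{r^2}\Big)
=|C|\Big(\kappa+5\eta-\frac{v_C^2+\norm{\p-\bc_C}^2}{r^2}\Big)\\
&\ge|C|\Big(\kappa+5\eta-\kappa\frac{1+\eta^2}{(1-2\eta)^2}\Big)\ge2.5\,\eta|C|,
\end{align*}
where the last step uses $(1+\eta^2)/(1-2\eta)^2\le1+5\eta$ and $\kappa\le1/2$. The right side of \eqref{eq:event} is at most an absolute constant times $\eta^{-3}\log(n/\delta)$. Thus, if $A$ is large enough, \eqref{eq:size} forces $|C|\ge 2$ and forces $B$ to be good.

\noindent\underline{Conclusion}\\
Apply Theorem~\ref{thm:ball} to $B$ and an index $m$ with $q_m(B)\le\kappa+10\eta$. We have $\norm{\bmu_m-\p}\le0.9\,r$ and $\sqrt{\tr\Sigma_m}/15\le\sqrt2\,r/15<0.1\,r$, which proves \eqref{eq:core}. Next,
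\[
\norm{\bmu_m-\bc_C}^2\le(\norm{\bmu_m-\p}+\eta R_C)^2\le\norm{\bmu_m-\p}^2+2\eta R_C^2.
\]
The third inequality of Theorem~\ref{thm:ball} now gives
\[
\norm{\bmu_m-\bc_C}^2+\tr\Sigma_m-5\norm{\Sigma_m}\le(\tfrac12+12\eta)R_C^2\le R_C^2/(2-\epsilon),
\]
which is \eqref{eq:radius}. The final assertion holds because the balls at a given $\lambda$ are disjoint, so no two of them contain the same mean.
\end{proof}

When the effective rank is large, \eqref{eq:radius} says that the cluster contains almost the whole component.

\begin{corollary}
\label{cor:mass}
Let $C$ and $m$ satisfy \eqref{eq:radius}. Put $\gamma=2-\epsilon$ and $\rho=\tr\Sigma_m/\norm{\Sigma_m}$. If $\X\sim N(\bmu_m,\Sigma_m)$ is independent of the sample, then
\[
P(\X\notin B_C\mid\ba_1,\ldots,\ba_n)\le13\,(\gamma e^{1-\gamma})^{\rho/2}.
\]
If $\rho\ge5$, then $B_C$ also contains the ball of radius $\sqrt{(1-\epsilon)(\rho-5)\norm{\Sigma_m}}$ about $\bmu_m$.
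\end{corollary}

\begin{proof}
Let $s=\norm{\Sigma_m}$, $M=\norm{\bmu_m-\bc_C}$ and $\tau=(1-1/\gamma)/(2s)$. Let $s_l$ be the eigenvalues of $\Sigma_m$, and $\nu_l$ the coordinates of $\bmu_m-\bc_C$ in a corresponding orthonormal eigenbasis. With the sample fixed,
\[
\log Ee^{\tau\norm{\X-\bc_C}^2}=\sum_{l=1}^d\Big(-\frac12\log(1-2\tau s_l)+\frac{\tau\nu_l^2}{1-2\tau s_l}\Big)\le\frac\rho2\log\gamma+\tau\gamma M^2,
\]
because $-\log(1-2\tau s_l)\le(s_l/s)\log\gamma$ by convexity. By \eqref{eq:radius}, $\tau R_C^2\ge\tau\gamma M^2+(\gamma-1)(\rho-5)/2$. Markov's inequality and $e^{5/2}<13$ prove the first claim. The second follows from Cauchy--Schwarz:
\[
M+\sqrt{1-\epsilon}\sqrt{(\rho-5)s}\le\sqrt{2-\epsilon}\sqrt{M^2+(\rho-5)s}\le R_C.\qedhere
\]
\end{proof}

For example, take spherical components and $\epsilon=0.01$. The ball of every large cluster then misses at most a fraction $13\cdot0.86^d$ of some component. If $d>5$, the cluster contains the core of that component with $\theta=\sqrt{0.99(d-5)}$.

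\section{The agglomeration tree}
\label{sec:tree}

By (F1), the clusters for all $\lambda>0$ form a tree. Call a cluster \emph{nontrivial} if it has at least $k_d$ points, where $k_2=3$ and $k_d=2$ for $d\ge3$. Let $\hat K$ be the number of nontrivial clusters in the tree that are minimal under inclusion. Equivalently, $\hat K$ is the largest number of pairwise disjoint nontrivial clusters, possibly taken at different values of $\lambda$.

\begin{theorem}
\label{thm:tree}
Fix $\epsilon\in(0,1)$ and a mixture of $K$ Gaussians with thick covariances. There is an $\alpha>0$ such that the following statements hold with probability tending to $1$ as $n\to\infty$.

(a) For every $\lambda>0$, every nontrivial cluster at $\lambda$ satisfies \eqref{eq:core} and \eqref{eq:radius} for some $m$, and has at least $\alpha n$ points.

(b) $\hat K\le K$.

(c) $\hat K=K$, provided that for all $m\ne m'$,
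\begin{equation}
\norm{\bmu_m-\bmu_{m'}}>16\max\left(\frac{\sqrt{\tr\Sigma_m}}{w_m},\frac{\sqrt{\tr\Sigma_{m'}}}{w_{m'}}\right).
\label{eq:sep}
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=1/n$. It covers all clusters with at least $n_0=2A\epsilon^{-4}\log n$ points, so we must exclude smaller nontrivial clusters. Take $n$ large enough that $n_0<n$.

With probability tending to $1$, the sample has diameter at most $\log n$. By (F2), a cluster with fewer than $n$ points then requires $\lambda<(\log n)/n$. A cluster with fewer than $n_0$ points therefore has diameter at most $r_n=2n_0(\log n)/n=O(n^{-1}\log^2n)$. The mixture has a bounded density, so the expected number of $k_d$-element subsets of diameter at most $r_n$ is
\[
O\big(n^{k_d}r_n^{d(k_d-1)}\big).
\]
This tends to $0$ because $d(k_d-1)>k_d$. Hence, with probability tending to $1$, every nontrivial cluster satisfies \eqref{eq:core} and \eqref{eq:radius}, and so contains one of the sets
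\[
V_m=\{i:\norm{\ba_i-\bmu_m}\le\sqrt{\tr\Sigma_m}/15\}.
\]
By the law of large numbers, for a suitable $\alpha>0$, each $V_m$ has at least $\alpha n$ elements with probability tending to $1$. This proves (a). Two disjoint clusters cannot contain the same nonempty $V_m$, which proves (b).

For (c) we use the certificate (F2) as in \cite{jvz}, but with a separate $\lambda$ for each component. Let $W_m=\{i:\norm{\ba_i-\bmu_m}\le2\sqrt{\tr\Sigma_m}\}$. By Markov's inequality, each index lies in $W_m$ with probability at least $3w_m/4$, so $|W_m|\ge2w_mn/3$ with probability tending to $1$. By (F2), $W_m$ then lies in a cluster $C_m$ at $\lambda_m=6\sqrt{\tr\Sigma_m}/(w_mn)$.

Suppose that $C_m$ and $C_{m'}$ intersect for some $m\ne m'$, and let $H$ be the maximum in \eqref{eq:sep}. By (F1), one of the two clusters contains both $W_m$ and $W_{m'}$. Its diameter is at most $2n\max(\lambda_m,\lambda_{m'})=12H$. Hence $\norm{\bmu_m-\bmu_{m'}}\le12H+4H$, contrary to \eqref{eq:sep}. So $C_1,\ldots,C_K$ are disjoint nontrivial clusters, and $\hat K\ge K$.
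\end{proof}

For $d\ge3$, the theorem completes the picture given in \cite{jvz}. Whenever the recovery theorem there produces $K$ clusters, every sample outside them is a singleton. Moreover, as $\lambda$ increases from $0$, the clusters do not grow out of pairs and triples. All points remain separate until at least $\alpha n$ of them merge at the same value of $\lambda$.

For a single Gaussian in high dimension we can identify this first merge. Let $\lambda_*$ be the least $\lambda$ at which some cluster is not a singleton. For distinct data the minimum exists and is positive, since solvability of \eqref{eq:z} is a closed condition on $\lambda\ge0$ that fails at $\lambda=0$ when $|C|\ge2$.

\begin{theorem}
\label{thm:star}
Let $\ba_1,\ldots,\ba_n$ be independent samples from $N(\bz,I_d)$, and let $n,d\to\infty$ at any relative rate. Fix $\zeta\in(0,1)$. With probability tending to $1$, there is exactly one non-singleton cluster $C$ at $\lambda_*$, and
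\begin{equation}
B\big(\bz,(1-\zeta)\sqrt{2d}\big)\subset B_C\subset B\big(\bz,(1+\zeta)\sqrt{2d}\big).
\label{eq:sandwich}
\end{equation}
Consequently, the probability that all $n$ points merge in a single step tends to $1$ if $n\le\beta^{d/2}$ for a fixed $\beta<e/2$, and tends to $0$ if $n\ge\beta^{d/2}$ for a fixed $\beta>e/2$.
\end{theorem}

\begin{proof}
Fix a small $\epsilon\in(0,1/2)$. We first bound $\lambda_*$ from above. Call a pair $i,j$ \emph{far} if $\norm{\ba_i-\ba_j}^2>2(1+\epsilon)d$. Let $S$ consist of the indices $i$ that have $\norm{\ba_i}\le2\sqrt d$ and belong to at most $\epsilon n$ far pairs. As $d\to\infty$, a given pair is far with probability $o(1)$. Markov's inequality, used twice, shows that $P(i\notin S)=o(1)$ and that $|S|\ge(1-\epsilon)n$ with probability tending to $1$. On this event define, for distinct $i,j\in S$,
\[
\g_i=\frac1{|S|}\sum_{l\in S:\ i,l\text{ far}}(\ba_i-\ba_l),\qquad
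\z_{ij}=\frac{(\ba_i-\ba_j)\mathbf 1_{\{i,j\text{ not far}\}}+\g_i-\g_j}{\lambda|S|}.
\]
Since $\sum_{i\in S}\g_i=\bz$, these vectors satisfy the equalities in \eqref{eq:z} for $S$. Since $\norm{\g_i}\le8\epsilon\sqrt d$, they satisfy the norm bounds once $\lambda|S|\ge(\sqrt{2(1+\epsilon)}+16\epsilon)\sqrt d$. Thus
\begin{equation}
(n\lambda_*)^2\le(2+O(\epsilon))d\le4d.
\label{eq:first}
\end{equation}

Next let $n_0=2A\epsilon^{-4}\log n$, which does not depend on $d$. Given \eqref{eq:first}, a cluster at $\lambda_*$ with between $2$ and $n_0$ points contains a pair at distance at most $4n_0\sqrt d/n$. By the Chernoff bound $P(\chi_d^2\le xd)\le(ex)^{d/2}$ for $0<x<1$, such a pair exists with probability at most $n^2(8en_0^2/n^2)^{d/2}=o(1)$.

So with probability tending to $1$, Theorem~\ref{thm:main} with $\delta=1/n$ applies to every non-singleton cluster at $\lambda_*$. As $K=1$, there is only one such cluster $C$, and
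\[
(2-\epsilon)(\norm{\bc_C}^2+d-5)\le R_C^2\le(n\lambda_*)^2\le(2+O(\epsilon))d.
\]
For large $d$ this gives $\norm{\bc_C}^2=O(\epsilon d)$ and $R_C^2=(2+O(\epsilon))d$. Taking $\epsilon$ small in terms of $\zeta$ proves \eqref{eq:sandwich}.

All points merge in one step exactly when they all lie in $B_C$. By Cram\'er's theorem, for fixed $x>1$,
\[
P(\chi_d^2>xd)=(xe^{1-x})^{d/2}e^{o(d)},
\]
and $xe^{1-x}=2/e$ at $x=2$. Choose $\zeta$ small in terms of $\beta$. If $\beta<e/2$ and $n\le\beta^{d/2}$, the expected number of samples outside the inner ball of \eqref{eq:sandwich} tends to $0$. If $\beta>e/2$ and $n\ge\beta^{d/2}$, the number outside the outer ball is binomial with mean tending to infinity. This proves both limits.
\end{proof}

By \eqref{eq:sandwich}, neither the factor $2$ in \eqref{eq:radius} nor the limiting base $2/e$ in Corollary~\ref{cor:mass} can be improved.

\section{Necessity of the hypotheses}
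\label{sec:examples}

We give three examples. In each, ``with high probability'' refers to $n\to\infty$, and $\be_1$ is the first coordinate vector.

\medskip\noindent{\bf Some thickness is needed.}
For $d=1$, or for sufficiently thin components in any dimension, the ball of a cluster of linear size need not contain a mean. Take two components with equal weights, means $\pm\be_1/2$ and covariance $\mathrm{diag}(1,\tau^2,\ldots,\tau^2)$. The first coordinate has density $f(x)\propto e^{-x^2/2}\cosh(x/2)$, which is even and strictly decreasing for $x>0$. Let $G(R)=\int_{-R}^Rf$ and $t_0=1/(2f(0))$. The ratio $G(R)/R$ decreases strictly from $1/t_0$, so we may fix $t>t_0$ with $tG(0.1)<0.1$. Put $\lambda=t/n$. By Theorem~\ref{thm:geometry}(a) and the Glivenko--Cantelli theorem, $R_C\le tG(R_C)+o(1)$ uniformly over clusters. Hence, with high probability, every cluster has $R_C<0.1$.

Now fix a small $b>0$. Choose $\tau$ so that the last $d-1$ coordinates have norm at most $b^2$ with probability at least $1-b$. Let $S$ index the samples that have this property and also have first coordinate $a_{i1}\in[-b,b]$. For distinct $i,j\in S$, put
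\[
\g_i=\ba_i-\frac{t_0}n\sum_{l\in S}\sgn(a_{i1}-a_{l1})\,\be_1,\qquad
\z_{ij}=\frac{t_0}t\sgn(a_{i1}-a_{j1})\,\be_1+\frac{\g_i-\g_j}{\lambda|S|}.
\]
The $\g_i$ have mean $\bc_S$, so the equalities in \eqref{eq:z} hold. Note that $2t_0\int_0^xf=x+O(|x|^3)$. By Glivenko--Cantelli again, with high probability $\max_i\norm{\g_i}=O(b^2)$ and $\lambda|S|\ge b/2$. Thus $\norm{\z_{ij}}\le t_0/t+O(b)<1$ for small $b$, and $S$ lies in a cluster with at least $bn/(2t)$ points. Its ball lies within $B(\bz,0.2+2b)$ and contains neither mean.

\medskip\noindent{\bf The order $\log n$ in \eqref{eq:size} is optimal.}
Let $d=2$ and $k=\lceil c\log n\rceil$ for a small constant $c>0$. Take $K=\lfloor n/k\rfloor$ components with equal weights, identity covariances, and means at mutual distance at least $n^2$. By the Chebyshev and Markov inequalities, with high probability at least $K/2$ components receive between $k/2$ and $2k$ samples. Condition on the component labels. Independently for each such component, all its samples fall in $B(\bmu_m+10\be_1,1)$ with probability at least $p_0^{2k}$, where $p_0>0$ is an absolute constant. For small $c$ we have $Kp_0^{2k}\to\infty$, so with high probability this happens for some component. Let $S$ index its samples.

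By (F2), $S$ lies in a cluster at $\lambda=2/|S|$. That cluster has diameter at most $4n$, so with high probability it contains no sample of another component. It therefore equals $S$ and has at least $k/2$ points. Its ball lies within $B(\bmu_m+10\be_1,3)$ and contains no mean.

\medskip\noindent{\bf Pairs must be excluded in the plane.}
Fix a spherical mixture with $d=2$, and let $\lambda=t/n$ with $0<t<\min_m\sqrt{\tr\Sigma_m}/15$. Every cluster has $R_C\le t$, so by Theorem~\ref{thm:tree}(a), with high probability no cluster has three or more points. By (F2), every pair of samples within distance $2t/n$ is then a cluster. The number of such pairs converges to a Poisson variable with positive mean \cite{sb}. So there are more than $K$ two-point clusters with probability bounded away from zero.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses the Gaussian form of the components only through Theorem~\ref{thm:ball}, and part of that theorem survives for heavy tails. Consider a component with density $f(\x)=g((\x-\bmu)^T\Sigma^{-1}(\x-\bmu))$, where $g$ is positive, nonincreasing and continuously differentiable. Suppose that $\bmu=M\bu$ with $\norm{\bu}=1$ and $M\ge1$. On the unit ball,
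\[
(\x-\bmu)^T(\x+\bu)=\norm{\x}^2-1-(M-1)(1+\bu^T\x)\le0.
\]
Hence the field $\bm F(\x)=(1-\norm{\x}^2)_+\Sigma(\x+\bu)$ satisfies $\nabla f^T\bm F\ge0$, and so $\int f\operatorname{div}\bm F\le0$. In the notation of Theorem~\ref{thm:ball}, this gives $\rho(1-q)\le2(q+\sqrt q)$, which is impossible if $\rho\ge5$ and $q\le0.505$. Thus, for a mixture of such elliptical densities with effective ranks at least $5$, every good ball contains the center of a component. The proof of Theorem~\ref{thm:main} then shows that, with probability at least $1-\delta$, so does the ball of every cluster satisfying \eqref{eq:size}. The bound of $K$ large clusters therefore holds for these mixtures too, including multivariate Student and Cauchy mixtures.

Several questions remain. The constant $A$ that our proof gives is very large, and a practical value would need a finer argument. We do not know the least effective rank for which Theorem~\ref{thm:main} holds in all dimensions. The first example of Section~\ref{sec:examples} shows that thin components can produce a large cluster containing no mean, but it does not produce more than $K$ large clusters. Whether a mixture of $K$ Gaussians with arbitrary covariances can do so is left open.

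\begin{thebibliography}{99}
\bibitem{cpw} M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams. An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh, 2003.
\bibitem{chiquet} J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion penalties. \emph{J. Comput. Graph. Statist.}, 26:205--216, 2017.
\bibitem{dm} A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2104.13753.
\bibitem{efr} H.~Edelsbrunner, B.~T. Fasy, and G.~Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. \emph{Discrete Comput. Geom.}, 49:797--822, 2013.
\bibitem{hocking} T.~Hocking, A.~Joulin, F.~Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{International Conference on Machine Learning}, 2011.
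\bibitem{jvz} T.~Jiang, S.~Vavasis, and C.~W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. arXiv:1902.07137, 2019.
\bibitem{lindsten} F.~Lindsten, H.~Ohlsson, and L.~Ljung. Clustering using sum-of-norms regularization: with application to particle filter output computation. In \emph{IEEE Statistical Signal Processing Workshop}, 2011.
\bibitem{nm} C.~H. Nguyen and H.~Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.
\bibitem{panahi} A.~Panahi, D.~Dubhashi, F.~Johansson, and C.~Bhattacharyya. Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. In \emph{International Conference on Machine Learning}, 2017.
\bibitem{pelckmans} K.~Pelckmans, J.~De Brabanter, J.~Suykens, and B.~De Moor. Convex clustering shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
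\bibitem{rm} P.~Radchenko and G.~Mukherjee. Convex clustering via $\ell_1$ fusion penalization. \emph{J. R. Stat. Soc. Ser. B}, 79:1527--1546, 2017.
\bibitem{sb} B.~Silverman and T.~Brown. Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.}, 15:815--825, 1978.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\end{thebibliography}
\end{document}
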